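# On the size of the minimal information class in optimization under uncertainty with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal information distance tests probability measures only against the integrands of a given stochastic program. We ask how large this class of integrands is for $L^2$-tracking with a distributed control and a scalar random diffusion coefficient, in dimension $n\ge2$ and over a compact scenario space. We assume that the coefficient is built from a rough function, for example a Hölder continuous path of a stationary isotropic Gaussian field that is not mean-square differentiable. If a rough nominal coefficient is perturbed additively by any bounded family of Lipschitz functions preserving uniform ellipticity, one unconstrained deterministic control brings all states arbitrarily close to any common target. Under a smoothness and a separation condition, the targets may depend continuously on the scenario, and the integrands of the unconstrained problem are dense in the nonnegative continuous functions. For analytic models the separation condition is also necessary for this. Under the same two conditions and box constraints, the minimal information distance metrizes weak convergence. If, in addition, the target is bounded and nonzero and there is no further source, the optimal control determines the distribution. For lognormal coefficients with exponential covariance, the unregularized and unconstrained Monte Carlo problem has optimal value zero at every sample size.

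## 1 Introduction

The method of probability metrics [14] compares two distributions on a scenario space $\Omega$ by

$$d_{\mathfrak F}(\mathbb P,\mathbb Q)=\sup_{f\in\mathfrak F}\Big|\int_\Omega f\,\mathrm d\mathbb P-\int_\Omega f\,\mathrm d\mathbb Q\Big|. \tag{1}$$

If $\mathfrak F$ consists of the integrands $f(z,\cdot)$ of a stochastic program, indexed by the decisions $z$, one speaks of the minimal information (m.i.) class and distance. Hoffhues, Römisch and Surowiec [8] extended the method to infinite-dimensional decisions. Their main example is

$$f(z,\omega)=\tfrac12\|A(\omega)^{-1}(z+g(\omega))-u_d\|_{L^2(D)}^2 \tag{2}$$

with a random elliptic operator $A(\omega)$. They show that optimal values and solutions are stable with respect to $d_{\mathfrak F}$, and hence under weak convergence of measures. Sampling rates followed in [13,15]. As noted in [8,15], $d_{\mathfrak F}$ is in general only a semi-metric, since $\mathfrak F$ may be small.

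Which functions of $\omega$ can actually be approximated by the integrands (2)? As $z$ must be chosen before $\omega$ is known, one expects that not even the zero function can. We show that this expectation is wrong for rough scalar coefficients in dimension $n\ge2$, when $\Omega$ is compact and $z$ ranges over $L^2(D)$.

- If the nominal coefficient is rough, the perturbation is additive and smoother, and $g$ is deterministic, then zero lies in the uniform closure of the integrands (Theorem 2). No parametric structure is needed.
- Under a smoothness and a separation condition, the closure consists of all nonnegative continuous functions (Theorem 3). This covers affine models with a rough mean and any finite number of trigonometric modes.
- Under the same two conditions, the stability theory of [8] has a converse for box constraints. Weak convergence is necessary for convergence in $d_{\mathfrak F}$. For $g=0$ and a bounded nonzero target, it is also necessary for convergence of the solutions (Corollary 1 and Theorem 4).

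Heuristically, a state that oscillates in resonance with the coefficient can be small in $L^2(D)$ and still carry a slowly varying flux of order one. This flux depends on the local value of the coefficient, so a deterministic control can imitate one that observes the scenario.

In control terminology, Theorems 2 and 3 are ensemble controllability results. For ordinary differential equations, such results rest on Lie brackets and polynomial approximation [1,11]. See [9] for a survey and [17] for the weaker notion of averaged control, which includes an elliptic problem. The information contained in averaged elliptic data is studied in [2], where expectations of boundary measurements are shown to lose information about the law. We know of no earlier ensemble controllability result for the equation behind (2), nor of a converse to the stability theorems in [8].

Two ideas are borrowed. The first is that a rough signal splits one identity into several, and that this can be iterated. It comes from Hörmander theory for rough paths [4,6]. The second is the corrector of small-amplitude homogenization, and our roughness condition is a nondegeneracy condition of H-measure type [16]. The main new step is the calculus of Lemmas 3 and 4, which generates an algebra of functions of $\omega$ from one averaged identity.

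Sections 2 and 3 contain the notation and assumptions. In Sect. 4 we prove a uniqueness theorem for averages of solutions. It is applied to the m.i. class in Sect. 5, to stability in Sect. 6, and to Monte Carlo approximation in Sect. 7.

## 2 Notation and preliminary results

Throughout, $D\subset\mathbb R^n$, $n\ge2$, is a bounded connected Lipschitz domain, $H=L^2(D)$ and $V=H_0^1(D)$. The space $\Omega$ is compact and metric. The set $\mathcal P(\Omega)$ of Borel probability measures carries the weak topology, in which it is compact. We write $\mathbb S$ for the symmetric $n\times n$ matrices and $M:X$ for the Euclidean product on $\mathbb S$ or $\mathbb S^m$.

We use three standard facts. Let $0<\gamma\le a\le L$ be measurable and let $B'\Subset B$ be balls. For $p\in H^1(B)$, Caccioppoli's inequality reads

$$\|\nabla p\|_{L^2(B')}\le C\big(\|p\|_{L^2(B)}+\|\operatorname{div}(a\nabla p)\|_{H^{-1}(B)}\big). \tag{3}$$

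By Meyers' theorem [12], there is $r>2$ such that

$$\|\nabla p\|_{L^r(B')}\le C\big(\|p\|_{H^1(B)}+\|\operatorname{div}(a\nabla p)\|_{L^2(B)}\big). \tag{4}$$

Here $r$ and $C$ depend only on $n,\gamma,L$ and the balls. Finally, by Singer's theorem [7] and the Radon–Nikodym property of $H$ [3], every continuous linear functional on $C(\Omega;H)$ has the form

$$v\mapsto\int_\Omega(\phi_\omega,v(\omega))_H\,\mathrm d\mu(\omega) \tag{5}$$

with a finite positive Borel measure $\mu$ and $\phi\in L^\infty(\Omega,\mu;H)$.

Given $h_j\in\mathbb R^n$ and $\lambda_j>0$, we set $\delta_jv=(v(\cdot+h_j)-v)/\lambda_j$.

**Definition 1** A Hölder continuous map $\psi:\overline D\to\mathbb R^m$ is *rough* if there are $h_j\to0$ and $\lambda_j>0$ with $|h_j|/\lambda_j\to0$, and potentials $\Phi_i\in H^2_{\rm loc}(D)$ with $\Delta\Phi_i=\psi_i$, such that

$$X_j=(X_j^1,\dots,X_j^m),\qquad X_j^i=\delta_j\nabla^2\Phi_i,$$

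has the following properties on every ball $B\Subset D$:

- **(R1)** $\limsup_j\|X_j\|_{L^q(B)}<\infty$ for every $q<\infty$;
- **(R2)** $\limsup_j\|M:X_j\|_{L^2(B)}>0$ for every nonzero $M\in L^\infty(B;\mathbb S^m)$.

Note that $\operatorname{tr}X_j^i=\delta_j\psi_i$. Informally, the increments of $\psi$ are much larger than $|h_j|$, and their frequencies do not concentrate on a quadratic cone. Adding a smooth function preserves roughness. We use (R2) in the following form, valid for measurable $M$ and measurable $E\subset B$:

$$M:X_j\to0\text{ in measure on }E\quad\Longrightarrow\quad M=0\text{ a.e. in }E. \tag{6}$$

Indeed, on $E\cap\{|M|\le t\}$, (R1) improves convergence in measure to convergence in $L^2$.

The following examples are verified in the Appendix.

**Proposition 1** (a) *Let $0<s<1$, and let $\Theta$ consist of the coordinate vectors and the sums of two distinct coordinate vectors. Then*

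$$\psi(x)=\sum_{\theta\in\Theta}\sum_{k\ge0}2^{-sk}\cos(2^k\theta\cdot x)$$

*is rough, with $\lambda_j$ proportional to $|h_j|^s$.*

(b) *Let $W$ be a centered stationary Gaussian field on $\mathbb R^n$ with locally Hölder continuous paths and a rotation invariant spectral measure $\sigma$. Suppose that*

$$\int|k|^2\,\mathrm d\sigma(k)=\infty. \tag{7}$$

*Then any $m$ independent copies of $W$ almost surely form a rough map.*

If (7) fails, then $W$ is mean-square differentiable and almost all its paths lie in $H^1_{\rm loc}$.

## 3 The optimization problem

As a standing assumption, we fix a rough map $\psi$ and an exponent $\beta\in(0,1]$ with $|h_j|^\beta/\lambda_j\to0$. The choice $\beta=1$ is always possible.

Let $U\subset\mathbb R^n\times\mathbb R^m$ be a connected open neighborhood of the graph of $\psi$. We denote by $\mathcal O$ the algebra of functions $c(x,w,\omega)$ on $U\times\Omega$ whose $w$-derivatives of all orders, including order zero, are continuous and locally $\beta$-Hölder in $(x,w)$, uniformly in $\omega$. The subalgebra $\mathcal O^\infty$ consists of the functions whose $(x,w)$-derivatives of all orders are continuous on $U\times\Omega$. We abbreviate

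$$\hat c(x,\omega)=c(x,\psi(x),\omega).$$

For a positive function $\Psi\in\mathcal O$ we set

$$a=\hat\Psi,\qquad A(\omega)=-\operatorname{div}(a(\cdot,\omega)\nabla\,\cdot\,):V\to V^\star,\qquad \ell=(\ell_1,\dots,\ell_m)=\nabla_w\log\Psi .$$

By compactness, $a$ is uniformly elliptic and $\omega\mapsto A(\omega)^{-1}$ is norm continuous.

Let $u_d\in H$, $g\in C(\Omega;H)$ and $\alpha>0$. With $f$ from (2), we consider

$$\nu_\alpha(\mathbb P)=\min_{z\in Z_{\rm ad}}\ \int_\Omega f(z,\omega)\,\mathrm d\mathbb P(\omega)+\frac\alpha2\|z\|_H^2. \tag{8}$$

The set $Z_{\rm ad}$ is either $H$ or a *box* $\{z:\underline z\le z\le\overline z\}$ with real constants $\underline z<0<\overline z$. The m.i. class is $\mathfrak F=\{f(z,\cdot):z\in Z_{\rm ad}\}$. By [8, Theorems 1 and 4], problem (8) has a unique solution $z_{\mathbb P}$, and

$$\|z_{\mathbb P}-z_{\mathbb Q}\|_H^2\le 8\alpha^{-1}d_{\mathfrak F}(\mathbb P,\mathbb Q). \tag{9}$$

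Some of our results need smoothness and separation in the following sense.

**(S)** We have $\Psi\in\mathcal O^\infty$ and, for a.e. $x\in D$, the Taylor series of $\ell(\cdot,\cdot,\omega)$ at $(x,\psi(x))$ determines $\omega$.

We call the model *analytic* if $\Psi\in\mathcal O^\infty$ and each $\Psi(\cdot,\cdot,\omega)$ is real analytic. In that case, (S) says that the functions $\ell(\cdot,\cdot,\omega)$ are pairwise distinct.

*Example 1 (additive models)* Let $m=1$ and

$$a(x,\omega)=a_0(x)+b(x,\omega)>0,\qquad a_0=\kappa\circ\psi. \tag{10}$$

Here $\kappa$ is smooth and $\kappa'$ has no zeros, e.g., $\kappa(w)=e^w$. The function $b$ is jointly continuous, and it is $\beta$-Hölder in $x$ near $\overline D$, uniformly in $\omega$. For a sufficiently small $U$ we may take $\Psi=\kappa(w)+b(x,\omega)$, so that $\ell=\kappa'/\Psi$.

For an affine model $b=\sum_{k\le d}\omega_kb_k(x)$ with $\Omega\subset\mathbb R^d$ and smooth $b_k$, condition (S) holds if the Taylor series of the $b_k$ are linearly independent at almost every point. This is the case for linearly independent analytic modes.

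*Example 2 (log-affine models)* If $\Omega\subset\mathbb R^m$ and $a=\exp(\omega\cdot\psi(x))$, then $\ell=\omega$ and (S) holds.

For $c\in\mathcal O$, $B\Subset D$ and $q<\infty$, we have the chain rule

$$\delta_j\hat c-\sum_i\widehat{\partial_{w_i}c}\,\operatorname{tr}X_j^i\to0\quad\text{in }L^q(B),\text{ uniformly in }\omega. \tag{11}$$

Indeed, by Taylor's formula the left-hand side is bounded in modulus by
$$C\big(|h_j|^\beta/\lambda_j+|\psi(\cdot+h_j)-\psi|\,|\delta_j\psi|\big),$$
and (R1) applies.

**Lemma 1** *Let $c\in\mathcal O^\infty$ and $\omega\in\Omega$. For a.e. $x$ with $\hat c(x,\omega)=0$, the Taylor series of $c(\cdot,\cdot,\omega)$ at $(x,\psi(x))$ vanishes.*

*Proof* Let $E$ be the zero set of $\hat c(\cdot,\omega)$ in a ball $B\Subset D$. We have $\delta_j\hat c=0$ on $E\cap(E-h_j)$, and the measure of this set tends to that of $E$. By (11) and (6), $\widehat{\partial_{w_i}c}=0$ a.e. in $E$. By iteration, the same holds for all $w$-derivatives.

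At a point $x\in E$ where they all vanish, the Hölder continuity of $\psi$ gives $c(x,\psi(x+h),\omega)=o(|h|)$. Hence
$$\hat c(x+h,\omega)=\widehat{\nabla_xc}(x,\omega)\cdot h+o(|h|).$$
If $x$ is also a density point of $E$, this forces $\widehat{\nabla_xc}(x,\omega)=0$. Thus all first derivatives vanish a.e. in $E$, and induction completes the proof. □

## 4 Averages of solutions

In this section we fix a ball $B\Subset D$, a finite positive Borel measure $\mu$ on $\Omega$, and functions $p\in L^\infty(\Omega,\mu;H^1(B))$ and $\phi\in L^\infty(\Omega,\mu;L^2(B))$. We assume that, in $B$,

$$-\operatorname{div}(a(\cdot,\omega)\nabla p_\omega)=\phi_\omega\quad\text{for }\mu\text{-a.e. }\omega,\qquad\int_\Omega\nabla p_\omega\,\mathrm d\mu=0. \tag{12}$$

No boundary conditions are imposed, and we use jointly measurable representatives. We first describe the increments of a single solution.

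**Lemma 2** *Let $B'\Subset B$ be a ball. For large $j$, the norms $\|\delta_j\nabla p_\omega\|_{L^2(B')}$ are bounded uniformly in $j$ and $\mu$-a.e. $\omega$. Moreover, for $\mu$-a.e. $\omega$,*

$$\delta_j\nabla p_\omega+\sum_i\hat\ell_iX_j^i\nabla p_\omega\to0\quad\text{in }L^2(B').$$

*Proof* We suppress $\omega$, choose a ball $B''$ with $B'\Subset B''\Subset B$, and put $a_j=a(\cdot+h_j)$. Then

$$\delta_j(a\nabla p)=a_j\nabla\delta_jp+(\delta_ja)\nabla p,\qquad-\operatorname{div}\delta_j(a\nabla p)=\delta_j\phi,$$

and

$$\|\delta_jp\|_{L^2(B'')}+\|\delta_j\phi\|_{H^{-1}(B'')}\le C|h_j|/\lambda_j\to0. \tag{13}$$

By (4), (11) and (R1), the products $(\delta_ja)\nabla p$ are uniformly bounded in $L^2(B'')$. The first assertion now follows from (3).

Given $\varepsilon>0$, choose smooth vector fields $Y_i,Z_i$ on $\mathbb R^n$ with

$$\|Y_i-\hat\ell_i\nabla p\|_{L^r(B'')}+\|Z_i-a\hat\ell_i\nabla p\|_{L^r(B'')}\le\varepsilon,$$

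and set $y_j=\delta_jp+\sum_iY_i\cdot\delta_j\nabla\Phi_i$. Since $\nabla\Phi_i\in H^1_{\rm loc}$, we have $\delta_j\nabla\Phi_i\to0$ in $L^2(B'')$. Therefore, in $L^2(B'')$,

$$y_j\to0,\qquad\nabla y_j=\delta_j\nabla p+\sum_iX_j^iY_i+o(1).$$

Using (11) for $c=\Psi$, (R1), and the uniform convergence $a_j\to a$, we obtain

$$a_j\nabla y_j=\delta_j(a\nabla p)+\sum_i\big(X_j^i-(\operatorname{tr}X_j^i)I\big)Z_i+R_j,\qquad\limsup_j\|R_j\|_{L^2(B'')}\le C\varepsilon,$$

where $C$ does not depend on $\varepsilon$.

The divergence of the first term tends to zero in $H^{-1}(B'')$ by (13). As $X_j^i$ is a Hessian, the matrix $X_j^i-(\operatorname{tr}X_j^i)I$ is divergence free. The divergence of the sum is thus
$$\sum_i\big(X_j^i-(\operatorname{tr}X_j^i)I\big):\nabla Z_i.$$
This tends to zero weakly in $L^2(B'')$, because $X_j^i$ is bounded in $L^2(B'')$ and is the gradient of $\delta_j\nabla\Phi_i\to0$. By compact embedding, it tends to zero strongly in $H^{-1}(B'')$.

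Now (3) yields $\limsup_j\|\nabla y_j\|_{L^2(B')}\le C\varepsilon$. Replacing $Y_i$ by $\hat\ell_i\nabla p$ in the expansion of $\nabla y_j$ adds an error of at most $C\varepsilon$. Since $\varepsilon$ was arbitrary, the claim follows. □

Next, we collect the identities satisfied by the gradients $\nabla p_\omega$. For $G\in\mathcal O^n$, let

$$[G](x)=\int_\Omega\hat G(x,\omega)\cdot\nabla p_\omega(x)\,\mathrm d\mu(\omega),$$

and define the vector spaces

$$\mathcal N=\{G\in\mathcal O^n:[G]=0\text{ a.e. in }B\},\qquad\mathcal M=\{c\in\mathcal O:ce\in\mathcal N\text{ for all }e\in\mathbb R^n\}.$$

The second condition in (12) says that $1\in\mathcal M$.

**Lemma 3** *The following hold for $i=1,\dots,m$.*

(a) *If $c\in\mathcal M$, then $\partial_{w_i}c\in\mathcal M$ and $\ell_ic\in\mathcal M$.*

(b) *If $G\in\mathcal N$ and $T\in\mathbb S$ has trace zero, then $\ell_iTG\in\mathcal N$.*

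*Proof* Let $G\in\mathcal N$ and $B'\Subset B$. For large $j$, we have in $B'$

$$0=\delta_j[G]=\int_\Omega\Big(\delta_j\hat G\cdot\nabla p_\omega+\hat G(\cdot+h_j,\omega)\cdot\delta_j\nabla p_\omega\Big)\mathrm d\mu .$$

We apply (11) and (4) to the first term and Lemma 2 to the second. Dominated convergence in $\omega$ gives $\sum_iM_i:X_j^i\to0$ in $L^2(B')$, where

$$M_i=[\partial_{w_i}G]\,I-\frac12\int_\Omega\hat\ell_i\big(\hat G\,\nabla p_\omega^\top+\nabla p_\omega\,\hat G^\top\big)\mathrm d\mu .$$

By (6), each $M_i$ vanishes a.e. Evaluating $e^\top M_ie$ shows that

$$\partial_{w_i}G-\ell_i(G\cdot e)e\in\mathcal N\quad\text{for every unit vector }e. \tag{14}$$

For (a), take $G=ce'$ with a unit vector $e'$. Choose first $e\perp e'$, which is possible since $n\ge2$, and then $e=e'$.

For (b), let $e$ run through an orthonormal eigenbasis of $T$. Multiply (14) by the corresponding eigenvalue and sum. The terms containing $\partial_{w_i}G$ cancel. □

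Lemma 3 already suffices for Theorem 2. To distinguish scenarios in general, we must also differentiate with respect to $x$.

**Lemma 4** *Suppose $\Psi\in\mathcal O^\infty$. If $c\in\mathcal M\cap\mathcal O^\infty$, then $\ell_i^4\,\partial_{x_k}c\in\mathcal M$ for all $i$ and $k$.*

*Proof* We first show that

$$J\nabla_xc\in\mathcal N\quad\text{for all }c\in\mathcal M\cap\mathcal O^\infty\text{ and all antisymmetric matrices }J. \tag{15}$$

Let $\psi^\varepsilon$ be a mollification of $\psi$. On $B$ we have $|\psi^\varepsilon-\psi|\le C\varepsilon^s$ for some $s>0$, and $|\nabla\psi^\varepsilon|\le C/\varepsilon$. For $c'\in\mathcal M$, put

$$Y_\varepsilon(c')=\int_\Omega c'(\cdot,\psi^\varepsilon,\omega)\nabla p_\omega\,\mathrm d\mu .$$

Expand $c'$ in $w$ about $\psi(x)$. By Lemma 3(a), every Taylor polynomial contributes zero. Hence $\|Y_\varepsilon(c')\|_{L^2(B)}=O(\varepsilon^N)$ for every $N$.

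Since $\operatorname{div}(J\nabla p_\omega)=0$, we have in the sense of distributions

$$\operatorname{div}(JY_\varepsilon(c))=\int_\Omega(\nabla_xc)(\cdot,\psi^\varepsilon,\omega)\cdot J\nabla p_\omega\,\mathrm d\mu+\sum_i\nabla\psi_i^\varepsilon\cdot JY_\varepsilon(\partial_{w_i}c).$$

As $\varepsilon\to0$, the left-hand side and the last sum tend to zero, while the integral tends to $-[J\nabla_xc]$. This proves (15).

Now fix $i,k,l$ and a coordinate plane $\Pi$ containing the coordinate vectors $e_k$ and $e_l$. Let $T_1,T_2$ vanish on $\Pi^\perp$ and act on $\Pi$ as

$$T_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad T_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $J=T_1T_2$ is antisymmetric, and $T_1^2$ is the projection onto $\Pi$. Write $K=J\nabla_x$. By (15) and two applications of Lemma 3(b), both $Kc'$ and $\ell_i^2Kc'$ lie in $\mathcal N$ for every $c'\in\mathcal M\cap\mathcal O^\infty$. The product rule and Lemma 3(a) then give

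$$2\ell_i^3Kc=3\ell_i^2K(\ell_ic)-K(\ell_i^3c)\in\mathcal N.$$

Applying Lemma 3(b) once to $\ell_i^3Kc$ and twice to $\ell_i^2Kc$, we find

$$\ell_i^4\,TJ\nabla_xc\in\mathcal N\quad\text{for }T\in\{T_1,\,T_2,\,T_1^2,\,T_1T_2\}.$$

These four matrices span all linear maps of $\Pi$. Some linear combination $T$ therefore satisfies $TJ=e_le_k^\top$, so that $\ell_i^4(\partial_{x_k}c)e_l\in\mathcal N$. As $l$ was arbitrary, the lemma follows. □

We can now show that the gradients in (12) cannot cancel each other.

**Theorem 1** *Under the standing assumptions, suppose that* (S) *and* (12) *hold. Then $\nabla p_\omega=0$ in $B$ for $\mu$-a.e. $\omega$.*

*Proof* Fix $i$ and set

$$\mathcal M_i=\{c\in\mathcal O^\infty:\ell_i^Nc\in\mathcal M\text{ for all sufficiently large }N\}.$$

By Lemma 3(a), this vector space contains $1$ and is invariant under multiplication by $\ell_1,\dots,\ell_m$. It is also invariant under every partial derivative $\partial$ in $x$ or $w$. To see this, multiply the identity

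$$\ell_i^{N+1}\partial c=(N+1)\ell_i\,\partial(\ell_i^Nc)-N\,\partial(\ell_i^{N+1}c)$$

by $\ell_i^4$ and use Lemmas 3(a) and 4.

The functions $c'\in\mathcal O^\infty$ with $c'\mathcal M_i\subset\mathcal M_i$ form an algebra. It is closed under differentiation, since $(\partial c')c=\partial(c'c)-c'\partial c$. Consequently, $\mathcal M_i$ contains every monomial $c$ in the components of $\ell$ and their derivatives.

There are countably many such monomials. Hence, for a.e. $x\in B$, each of them satisfies

$$\int_\Omega\hat\ell_i(x,\omega)^N\,\hat c(x,\omega)\,\nabla p_\omega(x)\,\mathrm d\mu=0\qquad(N\ge N_c)$$

with some $N_c\ge1$. Let $R>\max|\hat\ell_i|$. The polynomials $(1-(1-t^2/R^2)^k)^{N_c}$ are divisible by $t^{N_c}$ and converge boundedly to $1_{\{t\ne0\}}$ on $[-R,R]$ as $k\to\infty$. Thus the vector measure

$$1_{\{\hat\ell_i(x,\omega)\ne0\}}\nabla p_\omega(x)\,\mathrm d\mu(\omega)$$

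annihilates all the functions $\hat c(x,\cdot)$. By (S) and the Stone–Weierstrass theorem, these span a dense subspace of $C(\Omega)$. So the measure is zero.

This holds for every $i$. For a.e. $x$, therefore, $\nabla p_\omega(x)=0$ for $\mu$-a.e. $\omega$ with $\hat\ell(x,\omega)\ne0$. By Lemma 1 and Fubini's theorem, for a.e. $x$ the whole Taylor series of $\ell$ at $(x,\psi(x))$ vanishes for $\mu$-a.e. remaining $\omega$. By (S), at most one $\omega$ has this property. Hence $\omega\mapsto\nabla p_\omega(x)$ vanishes $\mu$-a.e. outside a single point. Its integral is zero by (12), so it vanishes $\mu$-a.e. □

## 5 The closure of the minimal information class

Let $\mathcal R$ be the closure in $C(\Omega;H)$ of the subspace $\{A(\cdot)^{-1}z:z\in H\}$. A functional (5) annihilates $\mathcal R$ if and only if

$$\int_\Omega p_\omega\,\mathrm d\mu=0,\qquad\text{where }p_\omega=A(\omega)^{-1}\phi_\omega. \tag{16}$$

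In that case, (12) holds on every ball $B\Subset D$. Our first result does not use (S).

**Theorem 2** *Under the standing assumptions, consider the additive model* (10). *For every $v\in H$ and $\varepsilon>0$, there is $z\in H$ with*

$$\max_{\omega\in\Omega}\|A(\omega)^{-1}z-v\|_H\le\varepsilon. \tag{17}$$

*If $Z_{\rm ad}=H$ and $g$ does not depend on $\omega$, then zero lies in the closure of $\mathfrak F$ in $C(\Omega)$, and*

$$\lim_{\alpha\downarrow0}\ \sup_{\mathbb P\in\mathcal P(\Omega)}\nu_\alpha(\mathbb P)=0.$$

*Proof* Suppose (16) holds. By Lemma 3(a), all powers of $\ell$ belong to $\mathcal M$ on each ball. We have $\hat\ell=\kappa'(\psi)/a$, where the numerator is nonzero and independent of $\omega$. Therefore

$$\int_\Omega a^{-k}\nabla p_\omega\,\mathrm d\mu=0\quad\text{a.e. in }D,\qquad k=0,1,2,\dots$$

As $a$ is a uniform limit of polynomials in $1/a$, it follows that $\int a\nabla p_\omega\,\mathrm d\mu=0$. Taking the divergence gives $\int\phi_\omega\,\mathrm d\mu=0$. The functional thus annihilates every constant map $\omega\mapsto v$, and the Hahn–Banach theorem yields (17).

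For the remaining claims, take $v=u_d$ and the control $z-g$. Then $f(z-g,\cdot)\le\varepsilon^2/2$, and $2\nu_\alpha(\mathbb P)\le\varepsilon^2+\alpha\|z-g\|_H^2$ for all $\mathbb P$. □

By the Arzelà–Ascoli theorem, $\Omega$ may be the set of *all* $b$ with a given bound on the $C^{0,\beta}$-norm and $a_0+b\ge\gamma>0$, endowed with the uniform metric.

*Remark 1* Theorem 2 is sharp in two respects.

(i) Suppose that $a_0$ is positive and continuous and belongs to $H^1(B)$ on some ball $B\subset D$. Let $A_0,A_1$ correspond to $b=0$ and $b=1$. For $p\in C_c^\infty(B)$, we have $A_0p,A_1p\in H$ and
$$(A_0^{-1}z,A_0p)_H=(z,p)_H=(A_1^{-1}z,A_1p)_H.$$
If (17) can be achieved for every $\varepsilon$, then $(v,\Delta p)_H=0$, so $v$ is harmonic in $B$. For $a_0=e^W$, condition (7) is therefore necessary as well as sufficient among the Gaussian fields of Proposition 1(b).

(ii) For the function in Proposition 1(a), every $\beta\in(s,1]$ is allowed. The result fails for $\beta=s$, because the perturbations $b=0$ and $b=a_0$ always produce states of the form $u$ and $u/2$.

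Under (S), each scenario can be given its own target.

**Theorem 3** *Under the standing assumptions, let $Z_{\rm ad}=H$ and consider the statements:*

(i) *Condition* (S) *holds.*

(ii) $\mathcal R=C(\Omega;H)$.

(iii) *$\mathfrak F$ is dense in $\{c\in C(\Omega):c\ge0\}$.*

*Then* (i) ⇒ (ii) ⇒ (iii). *For analytic models, the three statements are equivalent.*

*Proof* Assume (i) and (16). By Theorem 1, $\nabla p_\omega=0$ in $D$, and hence $\phi_\omega=0$, for $\mu$-a.e. $\omega$. The Hahn–Banach theorem gives (ii).

Assume (ii), and let $c\ge0$ be continuous. For a unit vector $v\in H$, approximate the map
$$\omega\mapsto u_d+\sqrt{2c(\omega)}\,v-A(\omega)^{-1}g(\omega)$$
by a sequence $A(\cdot)^{-1}z_k$. Then $f(z_k,\cdot)\to c$ uniformly, which proves (iii).

Finally, suppose that the model is analytic and (S) fails. Then $\ell(\cdot,\cdot,\omega)=\ell(\cdot,\cdot,\omega')$ on $U$ for some $\omega\ne\omega'$. The $w$-derivatives of $\Psi(\cdot,\cdot,\omega')/\Psi(\cdot,\cdot,\omega)$ vanish, so $\rho=a(\cdot,\omega')/a(\cdot,\omega)$ is smooth on $D$ with bounded gradient. For $\phi\in H$ and $p=A(\omega)^{-1}\phi$, it follows that

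$$A(\omega')p=\rho\phi-a(\cdot,\omega)\nabla\rho\cdot\nabla p,\qquad\|A(\omega')p\|_H\le C\|\phi\|_H.$$

Since $(A(\omega)^{-1}z,\phi)_H=(A(\omega')^{-1}z,A(\omega')p)_H$, we obtain $\|A(\omega)^{-1}z\|_H\le C\|A(\omega')^{-1}z\|_H$. Hence $f(z,\omega)\le C'(1+f(z,\omega'))$ for all $z$, which excludes (iii). □

## 6 An application to stability

The approximating controls in Sect. 5 need not stay bounded. Nevertheless, the preceding results have consequences for fixed $\alpha>0$ and box constraints, as considered in [8].

**Corollary 1** *In addition to the standing assumptions, let* (S) *hold and let $Z_{\rm ad}$ be a box. Then $d_{\mathfrak F}$ is a metric, and it induces the weak topology of $\mathcal P(\Omega)$.*

*Proof* Suppose $d_{\mathfrak F}(\mathbb P,\mathbb Q)=0$. The continuous quadratic polynomial $z\mapsto\int f(z,\cdot)\,\mathrm d(\mathbb P-\mathbb Q)$ vanishes on a ball of $L^\infty(D)$. Hence it vanishes on $L^\infty(D)$, and by density on $H$. Theorem 3 gives $\mathbb P=\mathbb Q$.

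As $\mathfrak F$ is bounded and equicontinuous, weak convergence implies convergence in $d_{\mathfrak F}$. The two topologies then coincide by compactness of $\mathcal P(\Omega)$. □

In fact, the optimal control on one small ball usually determines the distribution.

**Theorem 4** *In addition to the standing assumptions, let* (S) *hold.*

(a) *Suppose that $z_{\mathbb P}=z_{\mathbb Q}$ a.e. on a ball $B\Subset D$ on which the bounds, if present, are a.e. inactive. If $\mathbb P\ne\mathbb Q$, then $u_d$ is constant on $B$, and $z_{\mathbb P}=-g(\omega)$ on $B$ for some $\omega$.*

(b) *Let $Z_{\rm ad}$ be a box, $g=0$, and $0\ne u_d\in H\cap L^q(D)$ with $q>n/2$. Then $\mathbb P\mapsto z_{\mathbb P}$ is injective, and*

$$z_{\mathbb P_N}\to z_{\mathbb P}\text{ in }H\quad\Longleftrightarrow\quad\mathbb P_N\to\mathbb P\text{ weakly}.$$

*Proof* Let $u_\omega^{\mathbb P}=A(\omega)^{-1}(z_{\mathbb P}+g(\omega))$ and $p_\omega^{\mathbb P}=A(\omega)^{-1}(u_\omega^{\mathbb P}-u_d)$. The optimality condition for (8) is

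$$z_{\mathbb P}=\operatorname{Proj}_{Z_{\rm ad}}\Big(-\frac1\alpha\int_\Omega p_\omega^{\mathbb P}\,\mathrm d\mathbb P\Big), \tag{18}$$

where the projection acts pointwise.

(a) Let $\rho,\rho'$ be the densities of $\mathbb P,\mathbb Q$ with respect to $\mu=\mathbb P+\mathbb Q$. By (18), the functions $p_\omega=\rho(\omega)p_\omega^{\mathbb P}-\rho'(\omega)p_\omega^{\mathbb Q}$ satisfy (12). Theorem 1 gives $\nabla p_\omega=0$, and hence $A(\omega)p_\omega=0$, in $B$. This means

$$(\rho(\omega)-\rho'(\omega))\,u_d=\rho(\omega)u_\omega^{\mathbb P}-\rho'(\omega)u_\omega^{\mathbb Q}\quad\text{in }B,\text{ for }\mu\text{-a.e. }\omega.$$

If $\mathbb P\ne\mathbb Q$, both $\{\rho>\rho'\}$ and $\{\rho<\rho'\}$ have positive measure. Thus $u_d\in H^1(B)$, and there are $\omega_1\ne\omega_2$ with

$$-\operatorname{div}(a(\cdot,\omega_k)\nabla u_d)=z_{\mathbb P}+g(\omega_k)\quad\text{in }B,\qquad k=1,2.$$

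Apply Theorem 1 again, with the counting measure on $\{\omega_1,\omega_2\}$ and the functions $u_d$ and $-u_d$. It gives $\nabla u_d=0$ in $B$, and the last equation yields $z_{\mathbb P}=-g(\omega_1)$ there.

(b) Solutions of uniformly elliptic Dirichlet problems on a Lipschitz domain, with zero boundary values and right-hand sides bounded in $L^q$, $q>n/2$, are uniformly bounded and uniformly Hölder continuous on $\overline D$ [5, Theorems 8.16 and 8.29]. We apply this to the states and then to the adjoint states. By (18), $z_{\mathbb P}$ is continuous on $\overline D$ and vanishes on $\partial D$. The set $E=\{x\in D:\underline z<z_{\mathbb P}(x)<\overline z\}$ is therefore open and nonempty.

Suppose that $z_{\mathbb P}=z_{\mathbb Q}$ and $\mathbb P\ne\mathbb Q$. By (a), $z_{\mathbb P}=0$ on $E$ and $u_d$ is locally constant on $E$. Then $E=\{z_{\mathbb P}=0\}$ is also closed in $D$. So $E=D$, $z_{\mathbb P}=0$ and $u_d$ is constant. Now (18) implies
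$$u_d\int_\Omega(A(\omega)^{-1}1,1)_H\,\mathrm d\mathbb P=0.$$
The integral is positive, which contradicts $u_d\ne0$.

The solution map is thus injective. It is continuous by (9) and Corollary 1. By compactness, it is a homeomorphism onto its image. □

Under the assumptions of (b), no replacement of $\mathbb P$ by another distribution leaves the solution unchanged. This is an infinite-dimensional effect. With $k$ decision variables, Carathéodory's theorem provides a measure with at most $k+1$ atoms and the same expected gradient at $z_{\mathbb P}$, and hence the same solution.

Neither roughness nor the condition $n\ge2$ can simply be omitted from Theorems 3 and 4 or from Corollary 1. In the next two examples, $g=0$ and $\Omega=[0,1]$.

*Example 3* Let $\overline D\subset\{x_2>0\}$, and let $a=h_\omega^2$ with the positive harmonic function
$$h_\omega(x)=\frac{x_2}{(x_1-\omega)^2+x_2^2}.$$
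Since $\operatorname{div}(h_\omega^2\nabla u)=h_\omega\Delta(h_\omega u)$, we have

$$A(\omega)^{-1}z=h_\omega^{-1}(-\Delta)^{-1}(h_\omega^{-1}z).$$

Every $f(z,\cdot)$ is thus a polynomial of degree at most $8$. By Gauss quadrature, each $\mathbb P$ has m.i. distance zero from a measure with at most five atoms. In contrast, the coefficient $h_\omega^2+\varepsilon\psi$ satisfies the standing assumptions and (S) for every scalar rough $\psi$ and all small $\varepsilon\ne0$.

*Example 4* Let $D=(0,1)$ and $a=1/(1+\omega\psi)$ with any continuous $\psi>0$. Then $\ell=-\omega/(1+\omega w)$, so (S) holds. The state satisfies $u'=(C_\omega-\int_0^xz)(1+\omega\psi)$, where $C_\omega$ is determined by $\int_0^1u'=0$. With $R(\omega)=1+\omega\int_0^1\psi$, the product $R(\omega)u$ is quadratic in $\omega$. Hence $R^2f(z,\cdot)$ is a polynomial of degree at most $4$, and $\mathfrak F$ spans a space of dimension at most five.

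## 7 Monte Carlo approximation

Independent samples of a rough field form a model of the type in Example 2. This gives an exact criterion for lognormal coefficients.

**Corollary 2** *Let $W_1,W_2,\dots$ be independent copies of a centered stationary isotropic Gaussian field on $\mathbb R^n$, $n\ge2$, with locally Hölder continuous paths. Put $A_i=-\operatorname{div}(e^{W_i}\nabla\,\cdot\,)$. If* (7) *holds, then almost surely the set*

$$\{(A_1^{-1}z,\dots,A_N^{-1}z):z\in H\}$$

*is dense in $H^N$ for every $N$. If* (7) *fails, then almost surely it is not dense for any $N\ge2$.*

*Proof* Under (7), $\psi=(W_1,\dots,W_N)$ is almost surely rough. Apply Theorem 3 to Example 2 with $\Omega=\{e_1,\dots,e_N\}\subset\mathbb R^N$.

If (7) fails, then $e^{W_i}\in H^1_{\rm loc}$. For $0\ne p\in C_c^\infty(D)$, the nonzero vector $(A_1p,-A_2p,0,\dots,0)\in H^N$ is orthogonal to the set. □

Consider, for example, the covariance $e^{-|x-y|}$, with $g=0$ and $u_d\ne0$. The spectral density is proportional to $(1+|k|^2)^{-(n+1)/2}$, so (7) holds. We claim that, almost surely for every $N$,

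$$\inf_{z\in H}\frac1N\sum_{i=1}^N\|A_i^{-1}z-u_d\|_H^2=0<\inf_{z\in H}\mathbb E\|A_1^{-1}z-u_d\|_H^2. \tag{19}$$

The equality follows from Corollary 2. For the inequality, take a test function equal to $1$ on $\overline D$ and divide its Fourier transform by the spectral density. After normalization, this gives a real Schwartz function $\chi$ such that $\zeta_0=\int W_1\chi$ satisfies $\mathbb E[\zeta_0W_1(x)]=1$ on $\overline D$.

The Gaussian variable $\zeta=\zeta_0/\mathbb E\zeta_0^2$ has variance $\tau^2>0$. It is uncorrelated with, and hence independent of, the field $W_1-\zeta$ on $\overline D$. Thus $A_1^{-1}z=e^{-\zeta}u$ with $u$ independent of $\zeta$, and

$$\mathbb E\big[\|e^{-\zeta}u-u_d\|_H^2\,\big|\,u\big]=e^{2\tau^2}\|u\|_H^2-2e^{\tau^2/2}(u,u_d)_H+\|u_d\|_H^2\ge(1-e^{-\tau^2})\|u_d\|_H^2.$$

This proves (19). Without control costs and bounds, the Monte Carlo optimal values for this standard model are not consistent.

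## 8 Conclusion

For rough scalar coefficients satisfying (S) in dimension $n\ge2$, over a compact scenario space, the m.i. class of the unconstrained problem is as large as it can be. With box constraints, the m.i. distance still distinguishes all distributions. Even without (S), one unconstrained control compensates, to any accuracy, a whole compact family of additive perturbations that are uniformly smoother than the rough nominal coefficient.

These results are qualitative. They give neither a rate for $\nu_\alpha\to0$ nor a modulus of continuity for $z_{\mathbb P}\mapsto\mathbb P$. The proofs also rely on distributed controls and on tracking in $L^2(D)$. Rates, and the extension to the matrix-valued coefficients admitted in [8], remain open.

## A Proof of Proposition 1

(a) The series defines a function of class $C^{0,s}$. It has a potential with

$$\nabla^2\Phi=\sum_{\theta\in\Theta}\frac{\theta\theta^\top}{|\theta|^2}\sum_{k\ge0}2^{-sk}\cos(2^k\theta\cdot x).$$

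Take $h_j=2^{-j}h$ with $h=(1,\dots,1)$, and $\lambda_j=2^{-sj}$. Then $\delta_j$ turns the $k$th term of the inner sum into a sinusoid with frequency $2^k\theta$ and amplitude $c_{k-j,\theta}$, where

$$c_{i,\theta}=2^{1-si}\,|\sin(2^{i-1}\theta\cdot h)|,\qquad0<\sum_{i\in\mathbb Z}c_{i,\theta}<\infty.$$

So $X_j$ is uniformly bounded, which gives (R1). Moreover, the terms with $|k-j|>K$ are uniformly small for large $K$. Applying the Riemann–Lebesgue lemma to the remaining terms yields

$$\lim_j\int_B|M:X_j|^2\,\mathrm dx=\sum_{\theta\in\Theta}\frac{\sum_ic_{i,\theta}^2}{2|\theta|^4}\int_B(\theta^\top M\theta)^2\,\mathrm dx.$$

The matrices $\theta\theta^\top$ span $\mathbb S$, so (R2) follows.

(b) The part of $W$ with frequencies $|k|\le1$ has smooth paths. We may therefore assume that $\sigma$ is carried by $\{|k|>1\}$. The spectral multiplier $-|k|^{-2}$ then defines a stationary Gaussian field $\Phi$ with paths in $H^2_{\rm loc}$ and $\Delta\Phi=W$. For $t>0$, set

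$$\lambda_t^2=\int|e^{\mathrm itk_1}-1|^2\,\mathrm d\sigma,\qquad\mathrm d\pi_t=\lambda_t^{-2}|e^{\mathrm itk_1}-1|^2\,\mathrm d\sigma,\qquad X_t=\frac{\nabla^2\Phi(\cdot+te_1)-\nabla^2\Phi}{\lambda_t}.$$

By (7), isotropy and Fatou's lemma, $\lambda_t/t\to\infty$ as $t\downarrow0$. Hence the probability measures $\pi_t$ satisfy $\pi_t(\{|k|\le R\})\to0$ for every $R$. With $\theta=k/|k|$ and $M,M'\in\mathbb S$, the covariances of the stationary Gaussian field $X_t$ are

$$\mathbb E[(M:X_t(x))(M':X_t(0))]=\int(\theta^\top M\theta)(\theta^\top M'\theta)\,e^{\mathrm ik\cdot x}\,\mathrm d\pi_t(k). \tag{20}$$

*Nondegeneracy.* Under $\pi_t$, the conditional law of $\theta$ given $|k|$ has a density proportional to $1-\cos(y\theta_1)$, $y=t|k|$, with respect to the uniform probability on the sphere. This function is at most $\min\{2,y^2/2\}$, and its spherical mean is at least $c_n\min\{1,y^2\}$. The conditional densities are thus bounded by a constant $C_n$.

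A nonzero quadratic form vanishes only on a null subset of the sphere. By compactness, there is $\varepsilon>0$ such that $\{|\theta^\top M\theta|\le\varepsilon\}$ has uniform measure at most $1/(2C_n)$ whenever $|M|=1$. By (20),

$$\mathbb E(M:X_t(0))^2\ge\tfrac12\varepsilon^2|M|^2\qquad(M\in\mathbb S,\ t>0). \tag{21}$$

*Decorrelation.* A ball of radius $R$ meets the sphere $\{|k|=\varrho\}$ in a set of relative measure at most $C(R/\varrho)^{n-1}$. Since $n\ge2$ and the mass of $\pi_t$ escapes to infinity, the density bound gives $\sup_{k'}\pi_t(B_R(k'))\to0$ for every $R$. Let $\Gamma_t(x)$ be the covariance of an entry of $X_t(x)$ and an entry of $X_t(0)$. Then $|\Gamma_t|\le1$, and by (20),

$$\int|\Gamma_t(x)|^2e^{-|x|^2/2}\,\mathrm dx\le(2\pi)^{n/2}\iint e^{-|k-k'|^2/2}\,\mathrm d\pi_t(k)\,\mathrm d\pi_t(k')\to0. \tag{22}$$

For $m$ independent copies, the covariance is block diagonal, so (21) and (22) also hold for the $\mathbb S^m$-valued field.

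*Almost sure convergence.* Let $\chi$ be a monomial on $\mathbb S^m$ and let $Q$ be a cube. By Isserlis' formula, the covariance of $\chi(X_t(x))$ and $\chi(X_t(x'))$ is a finite sum of products of covariances of entries. Each product contains a factor of the form $\Gamma_t(x-x')$. By (22), the variance of $\int_Q\chi(X_t)\,\mathrm dx$ tends to zero.

By a diagonal argument, choose $t_j\downarrow0$ such that these variances are summable for every monomial and every rational cube, and such that the covariance of $X_{t_j}(0)$ converges. Its limit $\Sigma$ is positive definite by (21). By the Borel–Cantelli lemma, almost surely all averages $|Q|^{-1}\int_Q\chi(X_{t_j})\,\mathrm dx$ converge to the corresponding moments of the centered Gaussian law with covariance $\Sigma$.

Even powers give (R1). In particular, the products of two entries are bounded in $L^2(B)$, and so they converge weakly to the entries of $\Sigma$. For every nonzero $M\in L^\infty(B;\mathbb S^m)$, it follows that

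$$\int_B|M:X_{t_j}|^2\,\mathrm dx\to\int_B\Sigma(M,M)\,\mathrm dx>0.$$

This is (R2). □
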